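# ASYMPTOTICS FOR *M*-TYPE ESTIMATES WITH ARBITRARY CONVEX PENALTIES

Claude

*Autonomous unpublished manuscript*

An *M*-type estimate with an arbitrary convex penalty or constraint is approximated by the penalized least squares estimate computed from pseudo data. The loss is convex and Lipschitz with positive expected curvature, the errors are i.i.d. and need no moments, and the design is fixed. The main hypothesis is that the least squares estimate is uniformly consistent, at no particular rate, with and without a little added normal noise. On a bounded parameter set it suffices that its leverages and biases tend to zero. The difference between the two estimates, measured by a Huber loss whose threshold tends to zero arbitrarily slowly, is then negligible beside the least squares risk plus the degrees of freedom. For quantile losses, under slightly stronger hypotheses, the threshold may be held fixed. Applications include quadratic and total variation splines, and the exact limiting error of principal component pursuit for an incoherent signal of fixed rank under dense errors.

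**1. Introduction.** Suppose that an unknown vector $\theta\in\mathbb R^n$ is observed through

$$z_i=\theta_i+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

where the errors are independent and identically distributed (i.i.d.). A robust estimate $\hat\theta$ is obtained by minimizing

$$\textstyle\sum_{i=1}^n\rho(z_i-\xi_i)+P(\xi) \tag{1.2}$$

over $\xi\in\mathbb R^n$. Here $\rho$ is convex with bounded derivative $\psi$, and $P$ is a convex penalty which may take the value $+\infty$. The design is absorbed into $P$. For example, if $P(\xi)$ is $n\lambda$ times the least value of $\int(f^{(m)})^2$ among functions with $f(t_i)=\xi_i$, then $\hat\theta$ is the *M*-type smoothing spline of Huber (1979). Other choices give the quantile splines of Koenker, Ng and Portnoy (1994), robust lasso and shape constrained estimates, and the principal component pursuit of Candès, Li, Ma and Wright (2011).

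Cox (1983), adapting an argument of Huber (1973), showed that the *M*-type smoothing spline is to first order a least squares spline. Let $\gamma$ be the derivative of $E\psi(\varepsilon_1+x)$ at $x=0$. Form the unobservable pseudo data $\tilde z_i=\theta_i+\psi(\varepsilon_i)/\gamma$, and let $\tilde\theta$ minimize

$$Q(\xi)=\tfrac{\gamma}{2}\|\tilde z-\xi\|^2+P(\xi). \tag{1.3}$$

His Theorem 3.1 makes $\|\hat\theta-\tilde\theta\|^2$ negligible beside $E\|\tilde\theta-\theta\|^2$. This is much more than a rate of convergence. It says that the loss and the error law matter only through the law of $\psi(\varepsilon_1)/\gamma$, so that least squares theory carries over with its constants. The proof needs a quadratic penalty and a twice differentiable $\psi$. It also needs the product of the largest leverage and the total squared error to vanish, which confines the effective dimension to $o(n^{1/2})$.

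Later versions have kept the smoothness of the loss. Mammen (1989) weakened the leverage condition in unpenalized regression. Cunningham, Eubank and Hsing (1991) allowed an estimated scale, and Oh, Nychka and Lee (2007) carried Cox's argument to a wider class of penalties. Closest to the present work is Bellec and Kuchibhotla (2019), who obtain such an expansion for convex penalties when the loss is smooth and the design is random and sub-Gaussian. Precise results are also available for Gaussian designs; see Bellec, Shen and Zhang (2021) and the references there. For nonsmooth losses, the general theory gives rates of convergence (Alquier, Cottet and Lecué, 2019). So do the treatments of splines by Kalogridis (2020), of trend filtering by Madrid Padilla and Chatterjee (2022), and of matrices by Elsener and van de Geer (2018).

We show that Cox's linearization is a general property of convex penalization. Its hypotheses can be stated in terms of the least squares estimate alone. Let $\tilde\theta_\tau$ be that estimate after independent $N(0,\tau^2)$ noise is added to the pseudo data, where $\tau>0$ is fixed and as small as we please. Let $C_n$ bound the sum of 1, $E\|\tilde\theta-\theta\|^2$ and the degrees of freedom of $\tilde\theta_\tau$. Theorem 4.1 states that if $\tilde\theta$ and $\tilde\theta_\tau$ are uniformly consistent, then

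$$\textstyle\sum_i\min\{(\hat\theta_i-\tilde\theta_i)^2,\ \eta_n|\hat\theta_i-\tilde\theta_i|\}=o_p(C_n) \tag{1.4}$$

for every sequence $\eta_n\to0$. There is no entropy, eigenvalue or design condition, and $\psi$ may have jumps. If $\hat\theta$ is also uniformly consistent, (1.4) gives $\|\hat\theta-\tilde\theta\|^2=o_p(C_n)$.

For quantile losses we may take $\eta_n=1$, provided that $C_n\to\infty$ and the hypotheses hold at all noise levels up to $\tau$ (Theorem 4.3). If the parameter set is bounded in the supremum norm, uniform consistency may be replaced by the vanishing of the largest leverage and the largest bias at those noise levels (Proposition 4.4). Theorem 4.5 gives a rate in (1.4), which for the sample median is correct up to a logarithm. Examples show that the degrees of freedom, the truncation of the square, and the boundedness just mentioned cannot in general be removed.

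The main tool is the comparison inequality of Section 3. It shows that the nonlinear remainder in (1.2) raises the expected maximum of the centered criterion no more than a little independent linear noise does. This holds although the remainder depends on the pseudo data.

Section 5 treats splines. Section 6 treats principal component pursuit with an incoherent signal of fixed rank and a penalty above the noise level. That estimate turns out to be asymptotically a singular value thresholding of the pseudo data, and this yields its exact limiting error. None of Cox's three restrictions is satisfied in this example.

Two matters are not treated. The penalty and the scale are nonrandom throughout. Also, our results compare whole vectors, and give no limit law for an individual coordinate.

**2. Definitions and basic results.** The loss and the error law are fixed, while $\theta$ and $P$ vary with $n$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_r$ for the $\ell^r$ norm. The letter $C$ denotes constants free of $n$.

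ASSUMPTION 1. $\rho$ is convex, and $\psi$ is a nondecreasing version of its derivative with $|\psi|\le M$. Further, $E\psi(\varepsilon_1)=0$ and $E\psi(\varepsilon_1+x)=\gamma x+o(x)$ as $x\to0$, where $\gamma>0$. The penalty $P:\mathbb R^n\to[0,\infty]$ is convex, lower semicontinuous and somewhere finite.

Minimizers of (1.2) then exist, and $\hat\theta$ is any measurable choice of one. On dividing $\rho$ and $P$ by $\gamma$ we may suppose that $\gamma=1$. Put

$$\omega(\eta)=\sup_{0<|x|\le\eta}|x^{-1}E\psi(\varepsilon_1+x)-1|,$$

so that $\omega(0+)=0$. Let $\zeta_i=\psi(\varepsilon_i)$ and $p(v)=P(\theta+v)$, and define

$$V(y)=\max_v\{\langle y,v\rangle-\tfrac12\|v\|^2-p(v)\}.$$

The maximizer is denoted by $u(y)$. Thus $\tilde\theta=\theta+u(\zeta)$. Since $y-u(y)$ is a subgradient of $p$ at $u(y)$, the convex function

$$B_y(v)=p(v)-p(u(y))-\langle y-u(y),v-u(y)\rangle$$

is nonnegative. Writing $B(\xi)=B_\zeta(\xi-\theta)$, we have

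$$Q(\xi)-Q(\tilde\theta)=\tfrac12\|\xi-\tilde\theta\|^2+B(\xi). \tag{2.1}$$

A *perturbation* is a random vector $\chi$, independent of the errors, whose coordinates are i.i.d. and symmetric with finite positive variance. In the spirit of Ye (1998), its degrees of freedom are

$$D(\chi)=E\langle\chi,u(\zeta+\chi)\rangle/E\chi_1^2 .$$

Let $g$ be a standard normal perturbation, and put $\tilde\theta_s=\theta+u(\zeta+sg)$ and $D_s=D(sg)$. By the identity of Stein (1981), $D_s$ is the sum of the *leverages* $\kappa_i(s)=E\,\partial_iu_i(\zeta+sg)$. For a linear smoother these are the diagonal entries of the influence matrix.

PROPOSITION 2.1. (i) *$V$ is convex with gradient $u$, and $\|u(y)-u(y')\|^2\le\langle y-y',u(y)-u(y')\rangle$. The Jacobian of $u$ is almost everywhere symmetric with eigenvalues in $[0,1]$.*

(ii) *Both $EV(\zeta+\chi)-EV(\zeta)$ and $E\|u(\zeta+\chi)-u(\zeta)\|^2$ are at most $D(\chi)E\chi_1^2$. Also $D(\chi)\le n$.*

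(iii) *$sD_s$ is nondecreasing in $s$.*

PROOF. Part (i) lists standard properties of the conjugate of the strongly convex function $\frac12\|\cdot\|^2+p$. Part (ii) follows from (i), because $V(\zeta+\chi)-V(\zeta)\le\langle\chi,u(\zeta+\chi)\rangle$ and $E\langle\chi,u(\zeta)\rangle=0$. Finally, $sD_s$ is the derivative of the convex function $s\mapsto EV(\zeta+sg)$. □

Given $\eta>0$, let $[x]$ be the point of $[-\eta,\eta]$ nearest to $x$, and put

$$h_\eta(x)=\int_0^x[a]\,da,\qquad H_\eta(v)=\textstyle\sum_ih_\eta(v_i).$$

Then $h_\eta(x)$ lies between $\frac12\min(x^2,\eta|x|)$ and $\min(\frac12x^2,\eta|x|)$, and it increases with $\eta$. Since $h_\eta$ is convex and $h_\eta(\sqrt{\cdot}\,)$ is concave,

$$H_\eta(v+v')\le2H_\eta(v)+2H_\eta(v'),\qquad H_\eta(v)\ge h_\eta(\|v\|). \tag{2.2}$$

We drop the subscript $\eta$ when it is fixed. Define

$$G_y(v)=\langle y,v\rangle-H(v)-p(v),\qquad \nu(y)=\#\{i:|u_i(y)|>\eta/2\}.$$

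Let $b\in(0,\infty]$ bound $\|v\|_\infty$ on $\{p<\infty\}$. We use the convention $\infty\cdot0=0$.

PROPOSITION 2.2. *$G_y(u(y))\ge V(y)$, and whenever $p(v)<\infty$,*

$$G_y(v)\le V(y)-B_y(v)-\tfrac12H(v-u(y))+2b^2\nu(y).$$

PROOF. The first claim holds because $H\le\frac12\|\cdot\|^2$. For the second, write $u=u(y)$ and note that

$$V(y)-G_y(v)-B_y(v)=\textstyle\sum_i\{h(v_i)-u_iv_i+\frac12u_i^2\}.$$

If $|u_i|\le\eta/2$, the $i$th term equals $\int_{u_i}^{v_i}([a]-u_i)\,da$. This is at least $h_{\eta/2}(v_i-u_i)\ge\frac12h_\eta(v_i-u_i)$. Any other term is at least $-b^2$, while $\frac12h(v_i-u_i)\le b^2$. □

Two probabilistic facts will be needed. Suppose that $f$ is convex and that $y$ has independent coordinates, each the sum of a variable bounded by $M'$ and an independent $N(0,s^2)$ variable. The convex and Gaussian Poincaré inequalities (Boucheron, Lugosi and Massart, 2013, Chapter 3) give

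$$\operatorname{Var}f(y)\le(4M'^2+s^2)\,E\|\nabla f(y)\|^2. \tag{2.3}$$

For any square integrable $X$, the Schwarz inequality gives

$$EX_+\le\Pr(X>0)^{1/2}\{(\operatorname{Var}X)^{1/2}+|EX|\}. \tag{2.4}$$

In particular, $EX\le2\{\Pr(X>0)\operatorname{Var}X\}^{1/2}$ if $\Pr(X>0)\le\frac14$.

**3. A comparison inequality.** The next result is proved one coordinate at a time, like the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), and part (ii) is a version of that principle. The point of part (i) is that $U_i$ may depend on $\zeta_i$ in any way, and yet $\zeta$ appears on the right with coefficient one. Symmetrization would multiply $\zeta$ by a constant, which would spoil results such as Theorem 6.1.

THEOREM 3.1. *Let $T\subset\mathbb R^n$ be compact, and let $c:T\to[-\infty,\infty)$ be upper semicontinuous and somewhere finite. Let $(\zeta_i,U_i,L_i)$, $1\le i\le n$, be independent triples with $E\zeta_i=0$, $|\zeta_i|\le M$ and $0\le L_i\le L$. Suppose that $U_i$ is a random function on $\mathbb R$ with Lipschitz constant at most $L_i$, and that $EU_i(x)=0$ for all $x$.*

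(i) *If $\chi$ is a perturbation independent of the triples, and $E(\chi_1-2M-L)_+\ge EL_i$ for all $i$, then*

$$E\max_{v\in T}\{\langle\zeta,v\rangle+\textstyle\sum_iU_i(v_i)+c(v)\}\le E\displaystyle\max_{v\in T}\{\langle\zeta+\chi,v\rangle+c(v)\}.$$

(ii) *If $\phi$ is nondecreasing and 1-Lipschitz, then*

$$E\max_{v\in T}\{\textstyle\sum_i\zeta_i\phi(v_i)+c(v)\}\le E\displaystyle\max_{v\in T}\{\langle\zeta,v\rangle+c(v)\}.$$

PROOF. It suffices to replace the $i$th term. We condition on the variables with other indices and absorb their terms into $c$. Let $v^0$ maximize $c$, and put

$$\Phi(x)=\max_{v\in T}\{x(v_i-v_i^0)+c(v)-c(v^0)\}.$$

This function is finite, convex and nonnegative, and $\Phi(0)=0$. Hence there are measures $\mu_+,\mu_-$ on $[0,\infty)$ such that

$$\Phi(x)=\int(x-a)_+\,\mu_+(da)+\int(-x-a)_+\,\mu_-(da). \tag{3.1}$$

Since $U_i(v_i)\le U_i(v_i^0)+L_i|v_i-v_i^0|$, we have

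$$\max_v\{\zeta_iv_i+U_i(v_i)+c(v)\}\le c(v^0)+\zeta_iv_i^0+U_i(v_i^0)+\max_\pm\Phi(\zeta_i\pm L_i).$$

On the other side,

$$\max_v\{(\zeta_i+\chi_i)v_i+c(v)\}=c(v^0)+(\zeta_i+\chi_i)v_i^0+\Phi(\zeta_i+\chi_i).$$

The middle terms in both lines have mean zero. By (3.1) and the symmetry of $\chi_i$, part (i) will follow once we show, for $a\ge0$ and either sign, that

$$E(\pm\zeta_i+L_i-a)_+\le E(\pm\zeta_i+\chi_i-a)_+. \tag{3.2}$$

If $a>M+L$, the left side vanishes. Otherwise $X=\pm\zeta_i-a$ satisfies $|X|\le2M+L$. For every real $x$, symmetry gives $E(x+\chi_i)_+=x_++E(\chi_i-|x|)_+$. So the right side of (3.2) is at least $EX_++EL_i\ge E(X+L_i)_+$.

For (ii), note that $\zeta_i\{\phi(v_i)-\phi(v_i^0)\}\le\max\{0,\zeta_i(v_i-v_i^0)\}$. The maximum on the left is therefore at most $c(v^0)+\zeta_i\phi(v_i^0)+\Phi(\zeta_i)$, which has the same mean as the maximum on the right. □

We apply this to the remainder in (1.2). Put

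$$R_i(x)=\int_0^x\{\zeta_i-\psi(\varepsilon_i-[a])\}\,da,\qquad R_i^\circ(x)=\int_0^x\{\psi(\varepsilon_i-[a])-\psi(\varepsilon_i-a)\}\,da.$$

Then $\rho(\varepsilon_i-x)=\rho(\varepsilon_i)-\zeta_ix+R_i(x)+R_i^\circ(x)$, and

$$|ER_i(x)-h(x)|\le\omega(\eta)h(x),\qquad 0\le R_i^\circ(x)\le2M(|x|-\eta)_+. \tag{3.3}$$

Let $U_i=ER_i-R_i$. For such families of functions we write $U(v)=\sum_iU_i(v_i)$, and so on. From now on $u=u(\zeta)$ and $w=\hat\theta-\theta$. The vector $w$ maximizes the concave function

$$\mathcal M(v)=\langle\zeta,v\rangle-R(v)-R^\circ(v)-p(v).$$

For a compact set $T$ meeting $\{p<\infty\}$, define

$$W(y)=\max_{T}G_y,\qquad\Lambda(v)=W(\zeta)-G_\zeta(v),\qquad\Delta=EW(\zeta+\chi)-EW(\zeta).$$

LEMMA 3.2. *Let Assumption 1 hold. Suppose that $K\ge2$, that $\omega=\omega(\eta)\le1/16$, and that the perturbation $\chi$ satisfies*

$$E(\chi_1-3KM)_+\ge4K\eta. \tag{3.4}$$

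*There is a random variable $S\ge0$ with $ES\le2\Delta/K$ and the following property. If $u\in T$, and $v\in T$ lies on the segment from $u$ to $w$, then*

$$H(v-u)+B_\zeta(v)+\Lambda(v)+R^\circ(v)\le12S+18\omega\|u\|^2+C(b^2+Mb)\,\nu(\zeta), \tag{3.5}$$

*where $C$ is an absolute constant.*

PROOF. The derivatives of $R_i$ and $ER_i$ have the same sign. Hence $U_i$ has Lipschitz constant at most

$$L_i=\max\{\psi(\varepsilon_i+\eta)-\psi(\varepsilon_i-\eta),\ \min(M,(1+\omega)\eta)\}.$$

Here $L_i\le2M$ and $EL_i\le3(1+\omega)\eta\le4\eta$. By (3.4), Theorem 3.1(i) applies to $\pm KU_i$ with $c=-H-p$. It shows that

$$S=K^{-1}\{\max_T(KU-\Lambda)+\max_T(-KU-\Lambda)\}$$

has mean at most $2\Delta/K$. Evaluating both terms at a zero of $\Lambda$ shows that $S\ge0$. From the definition of $S$,

$$U(v)-U(u)\le S+\tfrac12\{\Lambda(v)+\Lambda(u)\}.$$

By (3.3), $\mathcal M$ differs from $G_\zeta+U-R^\circ$ by at most $\omega H$. Concavity gives $\mathcal M(v)\ge\mathcal M(u)$, and so

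$$\Lambda(v)+2R^\circ(v)\le2S+3\Lambda(u)+2R^\circ(u)+2\omega\{H(v)+H(u)\}. \tag{3.6}$$

Write $\nu=\nu(\zeta)$. Proposition 2.2 yields $V(\zeta)\le G_\zeta(u)\le W(\zeta)\le V(\zeta)+2b^2\nu$. It follows that $\Lambda(u)\le2b^2\nu$ and

$$B_\zeta(v)+\tfrac12H(v-u)\le\Lambda(v)+2b^2\nu. \tag{3.7}$$

Also $R^\circ(u)\le2Mb\nu$. By (2.2) and (3.7), the last term of (3.6) is at most

$$\tfrac14H(v-u)+3\omega\|u\|^2\le\tfrac12\Lambda(v)+b^2\nu+3\omega\|u\|^2.$$

Thus $\Lambda(v)+4R^\circ(v)\le4S+6\omega\|u\|^2+C(b^2+Mb)\nu$. A second use of (3.7) gives (3.5). □

**4. Approximation theorems.** Fix $\tau>0$, and let $C_n$ be any numbers with

$$C_n\ge1+E\|\tilde\theta-\theta\|^2+D_\tau. \tag{4.1}$$

Let $\nu_s(\eta)$ be the number of coordinates in which $\tilde\theta_s$ differs from $\theta$ by more than $\eta$.

ASSUMPTION 2. One of the following holds.

(a) $\|\tilde\theta_s-\theta\|_\infty\to0$ in probability for $s=0$ and $s=\tau$.

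(b) The bound $b$ is finite and free of $n$, and $E\nu_s(\eta)=o(C_n)$ for $s=0$, $s=\tau$ and every $\eta>0$.

THEOREM 4.1. *Under Assumptions 1 and 2, for every positive sequence $\eta_n\to0$,*

$$H_{\eta_n}(\hat\theta-\tilde\theta)+B(\hat\theta)=o_p(C_n).$$

PROOF. Take $\chi=\tau g$. Fix $K\ge16$, and then fix $\eta\le1/K$ so small that $\omega(\eta)\le1/K$ and (3.4) holds. The constants $C$ below do not depend on $K$ or $\eta$. We claim that, with probability at least $1-CK^{-1/3}-o(1)$,

$$u,w\in T\quad\text{and}\quad H_\eta(w-u)+B(\hat\theta)+\Lambda(w)+R^\circ(w)\le K^{-2/3}C_n \tag{4.2}$$

for a suitable $T$. This proves the theorem, since $K$ is arbitrary and eventually $H_{\eta_n}\le H_\eta$.

In case (b), take $T=[-b,b]^n$. Then $V\le W\le V+2b^2\nu$ by Proposition 2.2, so $\Delta\le\tau^2C_n+o(C_n)$ by Proposition 2.1. The right side of (3.5) has mean at most $CC_n/K+o(C_n)$. Markov's inequality gives (4.2).

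In case (a), let $T$ be the Euclidean ball about $0$ of radius $r=4C_n/\eta$. It meets $\{p<\infty\}$ because $E\|u\|^2\le C_n$. The function $W$ is convex and $r$-Lipschitz. By (2.3) and Proposition 2.1, $W-V$ has standard deviation at most $Cr$, both at $\zeta$ and at $\zeta+\chi$.

By Proposition 2.2, $W(y)\le V(y)$ when $\nu(y)=0$. Hence (2.4) gives

$$E(W-V)(\zeta+\chi)\le o(r)=o(C_n). \tag{4.3}$$

Likewise, $V(\zeta)>W(\zeta)$ only if $\|u\|>r$, which has probability at most $C_n/r^2$. Hence $E(V-W)(\zeta)\le CC_n^{1/2}$. Together with Proposition 2.1, these bounds give $\Delta\le CC_n$ for large $n$.

With the probability claimed, we therefore have $\nu(\zeta)=0$, $\|u\|\le r/2$ and $12S+18\omega\|u\|^2\le K^{-2/3}C_n$. Suppose that $\|w-u\|>r/2$ on this event. The segment from $u$ to $w$ then contains a point $v\in T$ with $\|v-u\|=r/2$. By (2.2), $H(v-u)\ge\eta r/4=C_n$, which contradicts (3.5). So $w\in T$, and (3.5) with $v=w$ is (4.2). □

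COROLLARY 4.2. *Let Assumptions 1 and 2 hold.*

(i) *If $C_n=o(n)$, then $n^{-1}\|\hat\theta-\tilde\theta\|_1=o_p((C_n/n)^{1/2})$.*

(ii) *If $\|\hat\theta-\tilde\theta\|_\infty\to0$ in probability, then $\|\hat\theta-\tilde\theta\|^2=o_p(C_n)$. This is the case whenever*

$$\sup\{\|\xi-\tilde\theta\|_\infty:Q(\xi)\le Q(\tilde\theta)+C_n\}\to0\quad\text{in probability}. \tag{4.4}$$

PROOF. For (i), use $\|d\|_1\le\{2nH_\eta(d)\}^{1/2}+2H_\eta(d)/\eta$ with $\eta^2=C_n/n$. For the first part of (ii), let $\eta_n\to0$ slowly.

Under (4.4), choose $\eta_n\to0$ so that it exceeds the supremum with probability tending to one. Let $d=a(\hat\theta-\tilde\theta)$, where $a\le1$ is the largest number for which $\|d\|_\infty\le\eta_n$. By (2.1) and convexity,

$$Q(\tilde\theta+d)-Q(\tilde\theta)\le H_{\eta_n}(\hat\theta-\tilde\theta)+B(\hat\theta)=o_p(C_n).$$

So with probability tending to one, $\|d\|_\infty<\eta_n$ and $a=1$. □

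For quantile losses the pseudo errors take only two values. This permits control of the large coordinates of $\hat\theta-\theta$ as well.

THEOREM 4.3. *Let $\psi(x)=\{q-1(x<0)\}/f_0$, and let Assumption 1 hold with $\gamma=1$. Suppose that $C_n\to\infty$, that $D_s\le C_n$ for all $s\in(0,\tau]$, and that (a) or (b) of Assumption 2 holds for every $s\in[0,\tau]$. Then*

$$H_1(\hat\theta-\tilde\theta)+B(\hat\theta)=o_p(C_n).$$

*In case (b) it follows that $\|\hat\theta-\tilde\theta\|^2=o_p(C_n)$.*

PROOF. Keep $K$, $\eta$ and $T$ from the proof of Theorem 4.1. Put $t=K^{-1/3}$ and $s=10Mt$, with $K$ so large that $s\le\tau$. Let $\Gamma_i=ER_i^\circ$ and $U_i^\circ=\Gamma_i-R_i^\circ$. We shall show that $\Gamma(w)$ is small.

For $x>\eta$, the derivative of $R_i^\circ$ is $1(\eta\le\varepsilon_i<x)/f_0$. Its conditional mean given $\zeta_i$ exceeds its mean by $\pi(x)\zeta_i$, where $\pi(x)=\Pr(\eta\le\varepsilon_1<x\mid\varepsilon_1\ge0)$. The same is true for $x<-\eta$ with $\pi(x)=\Pr(x\le\varepsilon_1<-\eta\mid\varepsilon_1<0)$, and for $|x|\le\eta$ with $\pi(x)=0$. Hence

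$$\zeta_ix+tU_i^\circ(x)=\zeta_i\phi(x)+t\bar U_i(x),\qquad\phi(x)=\int_0^x\{1-t\pi(a)\}\,da,$$

where $\bar U_i$ is $2M$-Lipschitz and has conditional mean zero given $\zeta_i$.

Condition on $\zeta$ and apply Theorem 3.1(i) to $t\bar U_i$, with zero in place of $\zeta$ and $M$. Its hypothesis holds for $\chi=sg$, because $E(10g_1-2)_+\ge2$. Then condition on $g$ and apply Theorem 3.1(ii). With $W^\circ=\max_T(G_\zeta+tU^\circ)$, the result is

$$EW^\circ\le EW(\zeta+sg).$$

As in the proof of Theorem 4.1, $E(W-V)(\zeta+sg)\le o(C_n)$. So $X=W^\circ-V(\zeta)$ satisfies $EX\le s^2C_n+o(C_n)$.

If $u\in T$, then $X\ge-R^\circ(u)$. In case (b) this gives $EX_-=o(C_n)$. In case (a) it gives $\Pr(X<0)\to0$, because $C_n\to\infty$. Moreover, resampling $\varepsilon_i$ lowers $W^\circ$ by at most $CM|v_i|$, where $v\in T$ is the maximizer. So in case (a) the Efron–Stein inequality gives $\operatorname{Var}X\le Cr^2$. Applying (2.4) to $-X$, we obtain in both cases

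$$EX_+\le2s^2C_n+o(C_n).$$

On the event (4.2), $tU^\circ(w)\le W^\circ-G_\zeta(w)\le X+\Lambda(w)$. Therefore

$$\Gamma(w)=U^\circ(w)+R^\circ(w)\le X_+/t+tC_n.$$

By Markov's inequality, $\Gamma(w)\le2t^{1/2}C_n$ with probability at least $1-Ct^{1/2}-o(1)$.

Fix $\eta_0$ with $\omega(\eta_0)\le1/16$, and take $K$ so large that $2\eta\le\eta_0$. Then $|\Gamma_i'(x)|\ge\frac13\min(|x|,\eta_0)$ for $|x|\ge2\eta$. Hence $h_1(x)\le C\Gamma_i(x)$ for $|x|\ge4\eta$. Consider in turn the coordinates with $|u_i|>\eta/2$, the remaining ones with $|w_i|\le4\eta$, and all the others. We find that

$$H_1(w-u)\le2b^2\nu(\zeta)+5H_\eta(w-u)+C\,\Gamma(w).$$

The theorem follows on letting $n\to\infty$ and then $K\to\infty$. □

The next result reduces Assumption 2(b) to the classical requirement that no observation have appreciable leverage.

PROPOSITION 4.4. *Let Assumption 1 hold, with $b$ finite and free of $n$. Suppose that for each $s\in(0,\tau]$,*

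$$\max_i\kappa_i(s)\to0\quad\text{and}\quad\|E\tilde\theta_s-\theta\|_\infty\to0.$$

*Then Assumption 2(b) holds for every $s\in[0,\tau]$.*

PROOF. Fix $s>0$ and put $y=\zeta+sg$. The convolution of a compactly supported law on the line with a normal law satisfies a logarithmic Sobolev inequality (Zimmermann, 2013). By tensorization, both $\operatorname{Ent}f^2(y)$ and $\operatorname{Var}f(y)$ are at most $c_sE\|\nabla f(y)\|^2$, with $c_s$ free of $n$.

Proposition 2.1(i) gives $E\|\nabla u_i(y)\|^2\le\kappa_i(s)$. Hence $\delta_n=\max_i\Pr(|u_i(y)|>\eta)\to0$. For $f_i=(|u_i|-\eta)_+$, Jensen's inequality gives

$$\log(1/\delta_n)\,Ef_i^2(y)\le\operatorname{Ent}f_i^2(y)\le c_s\kappa_i(s).$$

Summing over $i$ yields $\eta^2E\nu_s(2\eta)=o(D_s)$, and $D_s\le\tau C_n/s$ by Proposition 2.1(iii).

For $s=0$, use $\nu_0(2\eta)\le\nu_s(\eta)+\eta^{-2}\|\tilde\theta_s-\tilde\theta\|^2$. The last term has mean at most $s\tau C_n/\eta^2$, and $s>0$ may be taken arbitrarily small. □

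A rate is obtained by using a sparse perturbation in place of the normal one.

THEOREM 4.5. *Let Assumption 1 hold, and let $1/n\le\eta=\eta_n\to0$. Let $\chi_i$ equal $\pm7M$ with probability $8\eta/M$ each, and $0$ otherwise. Suppose that $\nu(\zeta)=\nu(\zeta+\chi)=0$ with probability at least $1-n^{-6}$. Then*

$$H_\eta(\hat\theta-\tilde\theta)+B(\hat\theta)=O_p\big(\eta\{1+D(\chi)\}+\omega(\eta)E\|\tilde\theta-\theta\|^2\big).$$

PROOF. Condition (3.4) holds with $K=2$, and $E\chi_1^2=784M\eta$. Let $T$ be the ball of radius $r=n^2$. Since $u(\cdot)$ is 1-Lipschitz and the noise is bounded, $u$ and $u(\zeta+\chi)$ always have norm $O(n^{1/2})$. Hence $W(\zeta)\ge V(\zeta)$ for large $n$. The argument for (4.3) gives $E(W-V)(\zeta+\chi)\le Cn^{-3}r\le C\eta$. Thus $\Delta\le C\eta\{1+D(\chi)\}$.

The variable $12S+18\omega\|u\|^2$ therefore has mean of the order stated. This mean is $O(\eta n)=o(\eta r)$, since $D(\chi)\le n$ and $E\|u\|^2\le n\eta^2+O(n^{-5})$. The last paragraph of the proof of Theorem 4.1 now applies. □

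REMARKS. In the following examples $\theta=0$, the errors are Cauchy, the loss is absolute error, and $P$ is the indicator function of a convex set.

(1) The term $D_\tau$ cannot be dropped from (4.1). Let $n$ be even, $\eta\to0$ and $n\eta^2\to\infty$, and take the set $\{\|\xi\|_\infty\le\eta,\ \|\xi\|_1\le n\eta/2\}$. Then $\tilde\theta_i=\frac12\eta\operatorname{sign}\varepsilon_i$. One minimizer of (1.2) equals $\eta\operatorname{sign}\varepsilon_i$ on $n/2$ coordinates with $|\varepsilon_i|\ge\eta$, and vanishes elsewhere. For it, $H_\eta(\hat\theta-\tilde\theta)=\frac12\|\tilde\theta-\theta\|^2$.

(2) In Theorem 4.1, $H_{\eta_n}$ cannot be replaced by the squared norm. Take the set $\{\|\xi\|_1\le\log n\}$, for which we may choose $C_n=O((\log n)^{3/2})$. The estimate $\tilde\theta_\tau$ is a soft thresholding of $\zeta+\tau g$. For each $\eta>0$, far more than $\log n$ of the $|\zeta_i+\tau g_i|$ lie within $\eta$ of the largest, so Assumption 2(a) holds. But one minimizer of (1.2) puts all its mass on the largest observation, and has squared norm $(\log n)^2$.

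(3) Boundedness cannot be dropped from Assumption 2(b). Take the cone $\{|\xi_i|\le10\xi_1/n\text{ for }i\ge2\}$. Here $\|u(y)\|\le|y_1|+10\|y\|_1/n$. So the risk, $D_\tau$ and $E\nu_s(\eta)$ are all bounded, and we may choose $C_n=n^{1/2}$. Minimizing (1.2) first over $\xi_2,\dots,\xi_n$ shows that $10\hat\theta_1/n$ tends to the upper decile of $|\varepsilon_1|$. Thus $\hat\theta$ interpolates nine tenths of the data, and the conclusion of Theorem 4.1 fails.

**5. Spline smoothing.** Let $P$ be a nonnegative quadratic form on a linear subspace, and infinite elsewhere. Then $\tilde\theta=A\tilde z$ for a symmetric matrix $A$ with eigenvalues in $[0,1]$. Put

$$\kappa=\max_iA_{ii},\qquad\beta=A\theta-\theta,\qquad C_n=1+\|\beta\|^2+(1+M^2)\operatorname{tr}A.$$

THEOREM 5.1. *Let Assumption 1 hold, and suppose that*

$$\eta=2\|\beta\|_\infty+70M(\kappa\log n)^{1/2}+n^{-1}\to0.$$

*Then $H_\eta(\hat\theta-\tilde\theta)+P(\hat\theta-\tilde\theta)=O_p(\{\eta+\omega(\eta)\}C_n)$. If also $\kappa C_n\to0$, then $\|\hat\theta-\tilde\theta\|^2=o_p(C_n)$.*

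PROOF. Here $u(y)=\beta+Ay$, $D(\chi)=\operatorname{tr}A$ and $B(\xi)=P(\xi-\tilde\theta)$. Since $\sum_jA_{ij}^2\le\kappa$, the Hoeffding and normal tail bounds verify the hypothesis of Theorem 4.5 and Assumption 2(a). The Schwarz inequality gives

$$\|d\|_\infty^2\le\kappa\{\|d\|^2+2P(d)\}, \tag{5.1}$$

so (4.4) holds if $\kappa C_n\to0$. □

REMARKS. (1) Consider the *M*-type smoothing spline of any order $m$ with $t_i=i/n$, and let the regression function lie in $W_2^m$. Taylor's theorem gives, for $2m/n\le\ell\le1$,

$$|f(t_i)|^2\le C\Big\{(n\ell)^{-1}\textstyle\sum_jf(t_j)^2+\ell^{2m-1}\displaystyle\int(f^{(m)})^2\Big\}.$$

Since $\kappa$ is the best constant in (5.1), the choice $\ell=\lambda^{1/2m}$ shows that $\kappa=O(n^{-1}\lambda^{-1/2m})$. Also $\|\beta\|^2+2P(\beta)\le2P(\theta)=O(n\lambda)$. So the first conclusion holds, with $C_n=O(n\lambda+\lambda^{-1/2m})$, whenever $\lambda\to0$ and $n\lambda^{1/2m}/\log n\to\infty$. The second holds under Cox's conditions $\lambda\to0$ and $n\lambda^{1/m}\to\infty$.

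(2) For the sample median, with a smooth positive error density, the theorem gives $\|\hat\theta-\tilde\theta\|^2=O_p((n^{-1}\log n)^{1/2})$. The true order is $n^{-1/2}$ (Kiefer, 1967). The power of $\eta$ in Theorem 4.5 therefore cannot be raised.

Now let $t_i=i/n$, and let $J(\xi)$ be the infimum of the total variation of $f^{(m-1)}$ over functions with $f(t_i)=\xi_i$. With $P=\lambda J$, the estimate $\tilde\theta$ is the locally adaptive spline of Mammen and van de Geer (1997). For $m=2$ and a quantile loss, $\hat\theta$ is the spline of Koenker, Ng and Portnoy (1994).

THEOREM 5.2. *Let Assumption 1 hold with $P=\lambda J$ and $m\ge2$. Suppose that $J(\theta)=O(1)$ and $\lambda\asymp n^{1/(2m+1)}$. Then*

$$n^{-1}\|\hat\theta-\tilde\theta\|^2=o_p(n^{-2m/(2m+1)}).$$

PROOF. The vectors with $J\le1$ that are orthogonal to the polynomials of degree less than $m$ have $\delta$-entropy $O(\delta^{-1/m})$ in the norm $n^{-1/2}\|\cdot\|$ (Mammen and van de Geer, 1997). Let $y$ be any of $\zeta$, $g$ and $\zeta+\tau g$. Lemma 8.4 of van de Geer (2000) then gives, for all $v$,

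$$\langle y,v\rangle\le Y\{\|v\|+n^{1/4m}\|v\|^{1-1/2m}J(v)^{1/2m}\},$$

where each moment of $Y$ is bounded in $n$. By Young's inequality,

$$\langle y,v\rangle\le\tfrac14\|v\|^2+\tfrac12\lambda J(v)+X,\qquad EX=O(\lambda). \tag{5.2}$$

Suppose that $v$ comes within $a$ of the maximum defining $V(y)$. Comparison with $v=0$ shows that

$$\tfrac14\|v\|^2+\tfrac12\lambda J(v)\le X+2\lambda J(\theta)+a. \tag{5.3}$$

Taking $a=0$, and using (5.2) with $y=g$ to bound $D_\tau$, we may choose $C_n=C\lambda$. With $a=C_n$, (5.3) gives $\|v\|^2=O_p(\lambda)$ and $J(v)=O_p(1)$ uniformly over such $v$. Taylor's theorem gives

$$\|v\|_\infty\le C\{(n\ell)^{-1/2}\|v\|+\ell^{m-1}J(v)\}.$$

Letting $\ell\to0$ slowly verifies both Assumption 2(a) and (4.4). Now apply Corollary 4.2. □

**6. Principal component pursuit.** Let $n=N^2$ and regard $z$, $\theta$ and $\xi$ as $N\times N$ matrices, so that $\|\cdot\|$ is the Frobenius norm. Write $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the nuclear and operator norms. Suppose that

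$$\theta=N^{1/2}\textstyle\sum_{a=1}^kd_ax_ay_a',$$

where $k$ and $d_1>\dots>d_k>0$ are fixed. The families $\{x_a\}$ and $\{y_a\}$ are orthonormal and incoherent, meaning that their entries are $O(N^{-1/2})$. Let $\hat\theta$ minimize

$$\|z-\xi\|_1+\lambda N^{1/2}\|\xi\|_*.$$

THEOREM 6.1. *Suppose that the error c.d.f. $F$ satisfies $F(0)=\frac12$ and $0<F'(0)<\infty$. Put $\sigma=1/\{2F'(0)\}$ and fix $\lambda>2$. Let $\tilde\theta$ be obtained by soft thresholding the singular values of $\theta+\sigma\operatorname{sign}\varepsilon$ at $\lambda\sigma N^{1/2}$. Then $\|\hat\theta-\tilde\theta\|^2=o_p(N)$, and*

$$N^{-1}\|\hat\theta-\theta\|^2\to\textstyle\sum_{a=1}^k\{d_a^2+\delta_a^2-2d_a\delta_a(1-\sigma^2/d_a^2)\} \tag{6.1}$$

*in probability. Here $\delta_a=(d_a+\sigma^2/d_a-\lambda\sigma)_+$ if $d_a>\sigma$, and $\delta_a=0$ otherwise.*

REMARK. The error law enters (6.1) only through its density at the median. For Bayes estimates with smooth likelihoods, the analogous reduction to a matrix of scores is due to Lesieur, Krzakala and Zdeborová (2015).

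PROOF. After the normalization $\gamma=1$ we have $\zeta=\sigma\operatorname{sign}\varepsilon$ and $P=\mu N^{1/2}\|\cdot\|_*$, where $\mu=\lambda\sigma$. So $\tilde\theta$ is the minimizer of (1.3). Choose $\tau>0$, $\mu_0$ and $\mu_1$ with

$$2(\sigma^2+\tau^2)^{1/2}<\mu_0<\mu_1<\mu,$$

and put $Y=\zeta+sg$ for $0\le s\le\tau$. By Yin, Bai and Krishnaiah (1988), $N^{-1/2}\|Y\|_{\rm op}\to2(\sigma^2+s^2)^{1/2}$ in probability. The variance of $\|Y\|_{\rm op}$ is bounded by (2.3), and its mean increases with $s$. Hence the event $\Omega=\{\|Y\|_{\rm op}<\mu_0N^{1/2}\}$ has probability $1-O(1/N)$, uniformly in $s$. On $\Omega$, at most $k$ singular values of $\theta+Y$ exceed $\mu_0N^{1/2}$.

We first show that Theorem 4.3 applies with $C_n=CN$. Weyl's inequality gives

$$\|\tilde\theta\|^2\le k\|\theta+\zeta\|_{\rm op}^2+N(\|\zeta\|_{\rm op}-\mu N^{1/2})_+^2,$$

so $E\|\tilde\theta-\theta\|^2=O(N)$. On the open set $\Omega$, the Lipschitz map $\theta+u(\cdot)$ takes values in the matrices of rank at most $k$, a set of dimension at most $2kN$. Its Jacobian there has rank at most $2kN$ almost everywhere. By Proposition 2.1(i),

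$$D_s\le2kN+N^2\Pr(\Omega^c)=O(N)\quad\text{uniformly in }s.$$

To check Assumption 2(a), let $\mathcal Y$ and $\Theta$ be the symmetric $2N\times2N$ matrices with zero diagonal blocks and off-diagonal blocks $Y,Y'$ and $\theta,\theta'$. On $\Omega$, a singular pair of $\theta+Y$ with value $\alpha>\mu_1N^{1/2}$ gives a unit vector $e$ satisfying $e=(\alpha-\mathcal Y)^{-1}\Theta e$. The vector $\Theta e$ is a combination, with coefficients $O(N^{1/2})$, of the $2k$ fixed vectors $(x_a,0)$ and $(0,y_a)$. For any such vector $x$, inversion by blocks gives

$$[(\alpha-\mathcal Y)^{-1}x]_i=[(\alpha-\mathcal Y)^{-1}]_{ii}\Big\{x_i+\sum_{j\ge0}\alpha^{-j-1}c_i'\,\mathcal Y_{(i)}^{\,j}\,x_{(i)}\Big\}.$$

Here the subscript $(i)$ deletes the index $i$, and $c_i$ is the $i$th column of $\mathcal Y$ without its diagonal entry. Since $c_i$ is independent of $\mathcal Y_{(i)}$, the variables

$$\Xi_i=\sum_x\sum_{j\ge0}(\mu_0/\mu_1)^j\,\frac{|c_i'\,\mathcal Y_{(i)}^{\,j}\,x_{(i)}|}{\|\mathcal Y_{(i)}\|_{\rm op}^{\,j}}$$

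are uniformly sub-Gaussian. On $\Omega$ we have $|e_i|\le CN^{-1/2}(1+\Xi_i)$. Therefore

$$\|e\|_\infty^2=O_p(N^{-1}\log N),\qquad\|e\|_4^4=O_p(N^{-1}). \tag{6.2}$$

The first bound gives $\|\tilde\theta_s-\theta\|_\infty=O_p(N^{-1/2}\log N)$. Theorem 4.3 now yields

$$H_1(\hat\theta-\tilde\theta)+B(\hat\theta)=o_p(N). \tag{6.3}$$

We next pass to the Frobenius norm. Let $d=a(\hat\theta-\tilde\theta)$, where $a\le1$ is the largest number for which $\|d\|^2\le N$. By convexity, (6.3) holds with $\tilde\theta+d$ in place of $\hat\theta$.

Let $\Pi_1$ and $\Pi_2$ project on the left and right singular vectors of $\tilde z$ with values above $\mu_1N^{1/2}$. Put $d^\perp=(I-\Pi_1)d(I-\Pi_2)$. The matrix $\tilde z-\tilde\theta$ is block diagonal for these projections, and its two blocks have operator norms at most $\mu N^{1/2}$ and $\mu_1N^{1/2}$. Also $B(\xi)=P(\xi)-\langle\tilde z-\tilde\theta,\xi\rangle$, and deleting off-diagonal blocks does not increase the nuclear norm. Hence

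$$B(\tilde\theta+d)\ge(\mu-\mu_1)N^{1/2}\|d^\perp\|_*,$$

and so $\|d^\perp\|^2=o_p(N)$.

By (2.2), the remaining part $\bar d=d-d^\perp$ has $H_1(\bar d)=o_p(N)$. It is a sum of at most $2k$ matrices of rank one. Each of these has norm at most $N^{1/2}$ and has one of the vectors covered by (6.2) as a factor. Thus $\|\bar d\|_4^4=O_p(N)$. For $L\ge1$ we have $x^2\le2Lh_1(x)+x^4/L^2$. Summing over the entries and letting $L\to\infty$ slowly gives $\|\bar d\|^2=o_p(N)$. So $\|d\|^2=o_p(N)$, and $a=1$ with probability tending to one. This proves the first assertion.

It remains to evaluate the error of $\tilde\theta$. We use the known limits for a matrix of fixed rank plus i.i.d. noise (Benaych-Georges and Nadakuditi, 2012; Ding, 2020). The $a$th singular value of $N^{-1/2}\tilde z$ tends to $d_a+\sigma^2/d_a$ if $d_a>\sigma$, and to $2\sigma$ otherwise. In the former case its singular vectors $\tilde x_a,\tilde y_a$ satisfy

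$$\langle\tilde x_a\tilde y_a',\,x_ly_l'\rangle\to(1-\sigma^2/d_a^2)\,1(a=l).$$

Expanding $\|\tilde\theta-\theta\|^2$ now gives (6.1). □
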